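# Minimax Rates for Estimating Ranking Metrics from Sampled Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems are often evaluated by ranking each user's held-out item against a random sample of the catalog. The resulting metrics are biased, and several corrections have been proposed. We determine how accurate the best possible correction is.

For $m$ sampled items per user and an arbitrary metric, we identify the logarithm of the required number of users, including its leading constant. It is an explicit function of $m$ and the approximate degree $D$ of the metric, close to $D^2/m$ when $D\ll m$. When each item is instead retained independently with probability $q\le 1/2$, Recall@$k$ has a sharp threshold at $\exp(4k(1-q)/q)$ users as $k$ grows. For fixed $k$ and $q<1/2$, its minimax error with $N$ users is of exact order $N^{-q/(2-2q)}(\ln N)^{k-3/2}$. We obtain exact rates for NDCG and reciprocal rank as well. The same analysis closes the logarithmic gaps for estimating a single probability in lossy population recovery and for counting distinct elements.

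## 1 Introduction

A top-$k$ recommender is tested by hiding one relevant item per user and recording its rank. Since scoring a whole catalog is expensive, a common protocol ranks the hidden item against a small sample of irrelevant items [Koren, 2008; He et al., 2017].

Krichene and Rendle [2020] showed that this protocol distorts Recall@$k$, NDCG and related metrics, and can reverse comparisons between systems. They also proposed corrections, and later work has developed further estimators. This leaves a basic question: *given the sampled ranks of $N$ users, how well can any procedure recover the true metric?*

We answer this question in the minimax sense, making no assumption on the distribution of true ranks.

### 1.1 Our Contributions

**A law for every metric.** With $m$ sampled items and $N$ users, the minimax error is essentially the error of approximating the metric by a polynomial of degree $L$, where
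$$\ln N=(m+L)\ln(1+L/m)+(m-L)\ln(1-L/m).$$
The result is non-asymptotic and covers sampling with or without replacement.

**A threshold for large cutoffs.** Under independent sampling at rate $q\le1/2$, Recall@$k$ cannot be estimated accurately until $\ln N$ reaches $4k(1-q)/q$. Beyond this point the error is exponentially small in $k$.

**Exact rates.** For fixed $q<1/2$, we determine the error up to constant factors for every metric with a fixed cutoff, and for untruncated NDCG and reciprocal rank. The main tool is a correction that gains a factor $\sqrt{\ln N}$ over the usual bound from analytic continuation.

**Other estimation problems.** This correction also gives exact rates for two problems whose rates, to our knowledge, were known only up to logarithmic factors.

**Paper Organization.** Section 2 sets up the problem. Section 3 treats samples of fixed size, and Section 4 treats independent sampling. Section 5 gives the applications. Proofs are in the appendices.

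### 1.2 Related Work

Krichene and Rendle [2020] construct corrections by least squares, with an optional variance penalty. Li et al. [2020] relate sampled and global cutoffs. Jin et al. [2021] estimate the rank distribution by maximum likelihood and maximum entropy, and Li et al. [2023] study improved estimators and adaptive sampling. These works do not determine minimax rates.

The duality between polynomial approximation and moment matching is standard in functional estimation [Lepski et al., 1999; Wu and Yang, 2019]. For binomial mixtures, Tian et al. [2017] and Vinayak et al. [2019] obtain optimal Wasserstein rates, governed by a degree of order $\min\{m,\sqrt{m\ln N}\}$. Bogdanov et al. [2019] show that symmetric distributions with equal $L$-wise marginals have $m$-wise marginals within $\mathrm{poly}(m)e^{-\Omega(L^2/m)}$. These results already indicate the order of the exponent in Theorem 2. Our contribution there is its exact value on both sides.

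Section 4 is closest to work on lossy population recovery, where complex analysis was introduced by Moitra and Saks [2013] and developed by Polyanskiy et al. [2017] and De et al. [2020]. Polyanskiy et al. found the polynomial rate that corresponds to Recall@1. Polyanskiy and Wu [2019] characterize the risk of linear functionals by a convex program, and evaluate it for distinct elements up to logarithms. Jana et al. [2020] study the full multiplicity profile.

From these papers we take the duality argument, the three-lines bound, and the use of a dilated exponential with a geometric reference distribution. Our sharper upper bound combines a Carleman-type formula [Aizenberg, 1993] with cancellation in its boundary integrals.

## 2 Problem Formulation and Notation

For each user, let $R$ be the number of irrelevant items ranked above the held-out item. The values $R_1,\dots,R_N$ are drawn independently from an unknown distribution $\pi$. A *metric* is a function $M$ of $R$ with values in $[0,1]$, and the target is $\langle M,\pi\rangle=\sum_rM(r)\pi_r$. The main examples are
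$$\text{Recall@}k:\ \mathbb 1[r<k],\qquad \text{NDCG}:\ \frac1{\log_2(r+2)},\qquad \text{RR}:\ \frac1{r+1}.$$
NDCG@$k$ and RR@$k$ are the last two multiplied by $\mathbb 1[r<k]$. A metric has *cutoff* $k$ if $M(k-1)>0$ and $M(r)=0$ for $r\ge k$.

The estimator sees only $S_1,\dots,S_N$, where $S_j$ counts the sampled items ranked above the held-out item of user $j$. We study two protocols.

- **Fixed-size sampling.** We draw $m$ of the $n$ irrelevant items uniformly, with or without replacement. Here $\pi$ ranges over distributions on $\{0,\dots,n\}$.
- **Independent sampling.** We retain each item with probability $q$, so that $S\sim\mathrm{Bin}(R,q)$. Here $\pi$ ranges over distributions on the nonnegative integers.

The minimax error and the sample complexity are
$$\mathrm{Err}(M,N)=\inf_{\hat\theta}\sup_\pi\mathbb E\,|\hat\theta-\langle M,\pi\rangle|,\qquad N^*(M,\varepsilon)=\min\{N:\mathrm{Err}(M,N)\le\varepsilon\}.$$

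Let $P$ be the transition kernel from $R$ to $S$. Thus $(Pg)(r)=\mathbb E[g(S)\mid R=r]$, and $\Delta P$ is the image of a signed measure $\Delta=\Delta_+-\Delta_-$. A *correction* $g$ defines the estimator $\frac1N\sum_jg(S_j)$, which gives
$$\mathrm{Err}(M,N)\le\|Pg-M\|_\infty+\|g\|_\infty/\sqrt N.\tag{1}$$
For lower bounds, let $\tau$ be the total variation distance between $(\pi^+P)^{\otimes N}$ and $(\pi^-P)^{\otimes N}$. The inequalities of Le Cam and Pinsker give
$$\mathrm{Err}(M,N)\ge\frac{1-\tau}2|\langle M,\pi^+-\pi^-\rangle|,\qquad \tau^2\le\frac N2\mathrm{KL}(\pi^+P\|\pi^-P)\le\frac N2\chi^2(\pi^+P\|\pi^-P).\tag{2}$$

## 3 Samples of Fixed Size

### 3.1 Two Systems That Sampling Cannot Separate

Take $n=10^4$ and $m=100$, with replacement. One system has $R=7,9,11$ with probabilities $\frac1{16},\frac{10}{16},\frac5{16}$. Another has $R=8,10,12$ with probabilities $\frac5{16},\frac{10}{16},\frac1{16}$. Their values of Recall@10 are $11/16$ and $5/16$.

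The difference of these distributions is a fifth finite difference divided by 16. The fifth derivative in $r$ of the $\mathrm{Bin}(m,r/n)$ law has $\ell_1$ norm at most $(2m/n)^5$. The two laws of $S$ are therefore within $10^{-10}$ in total variation. By (2), even $10^9$ users leave a worst-case error above $0.16$.

### 3.2 The Exponent for an Arbitrary Metric

The two systems above share their first four moments. Matching moments turns out to be essentially the only obstruction.

**Definition 1 (Approximate degree).** Let $E_L(M)$ be the minimum of $\max_{r\in\{0,\dots,n\}}|M(r)-p(r)|$ over real polynomials $p$ of degree at most $L$. Let $\deg_\varepsilon(M)=\min\{L:E_L(M)\le\varepsilon\}$.

For $0\le L\le m$, define
$$\Lambda(L)=(m+L)\ln(1+L/m)+(m-L)\ln(1-L/m).$$
This function is increasing and lies between $L^2/m$ and $(2\ln2)L^2/m$. It equals $(1+o(1))L^2/m$ when $L=o(m)$. Set $\vartheta=0$ for sampling with replacement and $\vartheta=8m^2/n$ for sampling without replacement.

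**Theorem 2.** *There is a universal constant $C$ with the following property. Let $1\le m\le n/4$, let $0\le L\le m$ be an integer, and let $\eta\in(0,1)$. For every metric $M$:*

*(a) If $\ln N\ge\Lambda(L)+CL^2/n+C\ln(2m/\eta)$, then $\mathrm{Err}(M,N)\le E_L(M)+\eta$.*

*(b) If $\ln N\le\Lambda(L)-\vartheta-\ln(128m^4/\eta^3)$, then $\mathrm{Err}(M,N)\ge E_L(M)-\eta$.*

*(c) For every $N$, $\mathrm{Err}(M,N)\ge E_m(M)$.*

**Corollary 3.** *Let $0<\eta<\varepsilon<1$. Suppose $D_-=\deg_{\varepsilon+\eta}(M)-1\ge0$ and $D_+=\deg_{\varepsilon-\eta}(M)\le m\le n/4$. Then*
$$\Lambda(D_-)-\vartheta-O(\ln(2m/\eta))\le\ln N^*(M,\varepsilon)\le(1+O(m/n))\,\Lambda(D_+)+O(\ln(2m/\eta)).$$

This follows by taking $L=D_\pm$ in Theorem 2. Apart from the shift of $\varepsilon$ by $\eta$, the bounds agree to a factor $1+o(1)$ whenever $m=o(n)$ and $\Lambda(D_-)\gg\vartheta+\ln(2m/\eta)$. Known estimates of approximate degree give the following orders of growth.

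**Corollary 4.** *Consider sampling with replacement. Let $k\le n/2$, $2^{1-n}\le\varepsilon\le1/5$ and $k_\varepsilon=k+\ln(1/\varepsilon)$. There are universal constants $c,C>0$ such that Recall@$k$ has $N^*=\infty$ if $m<c\sqrt{nk_\varepsilon}$, and*
$$\ln N^*=\Theta(nk_\varepsilon/m)\qquad\text{if }\ C\sqrt{nk_\varepsilon}\le m\le cn/\ln n.$$
*For NDCG and RR with fixed $\varepsilon\le1/10$, the same holds with $k_\varepsilon$ replaced by 1 and constants depending on $\varepsilon$.*

In particular, increasing the cutoff makes Recall@$k$ harder to estimate in the worst case.

## 4 Independent Sampling

We next allow the sample to contain a constant fraction of the catalog. Throughout this section and the next, write
$$a=(1-q)/q.$$

### 4.1 A Sharp Threshold for Large Cutoffs

**Theorem 5.** *For each $\eta\in(0,1)$ there are $c>0$ and $k_0$ such that the following holds for all $k\ge k_0$ and all $q\le1/2$. Let $M$ be Recall@$k$, NDCG@$k$ or RR@$k$. Then*
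$$\ln N\le4(1-\eta)ak\ \Longrightarrow\ \mathrm{Err}(M,N)\ge c\,M(k-1),$$
$$\ln N\ge4(1+\eta)ak\ \Longrightarrow\ \mathrm{Err}(M,N)\le e^{-ck}.$$

Below the threshold, the error is at least a constant fraction of the jump that the metric makes at its cutoff.

### 4.2 Exact Rates for a Fixed Metric

**Theorem 6.** *Fix $q<1/2$. As $N\to\infty$, with constants depending only on $q$ and $M$,*
$$\mathrm{Err}(M,N)\asymp\begin{cases}N^{-1/(2a)}(\ln N)^{k-3/2}&\text{if }M\text{ has cutoff }k,\\[2pt] N^{-1/(2a)}(\ln N)^{-3/2}&\text{if }M\text{ is NDCG or RR}.\end{cases}$$
*The lower bounds hold even when $R\le C\ln^2N$.*

The proof uses generating functions. Since $\mathbb E[w^S\mid R]=(1-q+qw)^R$, the data give bounded unbiased estimates of $\mathbb E z^R$ on the disc with diameter $[1-2q,1]$. For $q>1/2$, this disc contains $[0,1]$ and a neighborhood of 0, and all the metrics in Theorem 6 have error $O(N^{-1/2})$.

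For $q<1/2$, we must extrapolate to $z=0$. The three-lines theorem does this with error $N^{-1/(2a)}$, using only the modulus of the generating function. We use the stronger fact that its coefficients are absolutely summable. Each coefficient contributes an oscillatory integral, and these integrals are uniformly $O((\ln N)^{-1/2})$.

All of our lower bounds are worst-case statements about uniform, non-adaptive sampling. Adaptive sampling or assumptions on $\pi$ may allow smaller errors. We do not determine the exact rates at $q=1/2$.

## 5 Applications Beyond Ranking

In *lossy population recovery* [Dvir et al., 2012], strings are drawn from an unknown distribution on $\{0,1\}^d$. Each bit is revealed with probability $q$ and erased otherwise. The central task is to estimate the probability of a prescribed string. Polyanskiy et al. [2017] determined its sample complexity up to polylogarithmic factors.

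**Corollary 7.** *Fix $q<1/2$. In the worst case over $d$, the number of samples needed to estimate the probability of a prescribed string with expected error $\delta\to0$ is*
$$\Theta\big((\delta^2\ln(1/\delta))^{-a}\big).$$

In the *distinct elements problem*, an urn has $\theta_j$ balls of color $j\in\{1,\dots,n\}$, where $\sum_j\theta_j\le n$. We observe independent counts $S_j\sim\mathrm{Bin}(\theta_j,q)$ and estimate $\frac1n\#\{j:\theta_j>0\}$. Polyanskiy and Wu [2019] showed that the error is $n^{-1/(2a)}$ up to logarithmic factors.

**Theorem 8.** *Fix $q<1/2$. The minimax expected absolute error in the distinct elements problem is*
$$\Theta\big(n^{-1/(2a)}(\ln n)^{1/(2a)-3/2}\big).$$

## A Proofs from Section 3

For $u\in\mathbb C$, define $\sigma(u)\ge0$ by $\cosh\sigma(u)=|u|+|1-u|$. We use two classical inequalities of Bernstein and a theorem of Coppersmith and Rivlin [1992].

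- **(F1)** A polynomial of degree at most $L$ that is bounded by $H$ on $[0,1]$ is bounded by $He^{L\sigma(u)}$ at $u$.
- **(F2)** If a Chebyshev expansion $\sum_jc_jT_j(2u-1)$ is bounded by $H$ on the ellipse $\sigma(u)=\sigma$, then $|c_j|\le2He^{-j\sigma}$.
- **(F3)** A polynomial of degree at most $L\le n$ that is bounded by 1 on $\{0,\dots,n\}$ is bounded by $Ce^{CL^2/n}$ on $[0,n]$.

Elementary calculus also gives
$$\sup_{\sigma>0}\,(L\sigma-m\ln\cosh\sigma)=\Lambda(L)/2.\tag{3}$$

### A.1 Proof of Theorem 2

**Part (a).** First sample with replacement. Let $p$ attain $E_L(M)\le1/2$. By (F3), $p(nu)$ is bounded on $[0,1]$ by $H=2Ce^{CL^2/n}$. Define $g$ by the Bernstein expansion
$$p(nu)=\sum_{s=0}^mg(s)\binom msu^s(1-u)^{m-s}.$$
Then $Pg=p$, so the bias is at most $E_L(M)$.

Substitute $u=x/(1+x)$, for which $\cosh\sigma(u)=(1+|x|)/|1+x|$. By (F1) and (3),
$$\Big|\sum_sg(s)\binom msx^s\Big|=|1+x|^m|p(nu)|\le(1+|x|)^mHe^{\Lambda(L)/2}.$$
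The bound extends to $x=-1$ by continuity. For $v\in(0,1)$, Cauchy's estimate on $|x|=v/(1-v)$ gives
$$|g(s)|\binom msv^s(1-v)^{m-s}\le He^{\Lambda(L)/2}.$$
Integrating over $v$ yields $\|g\|_\infty\le(m+1)He^{\Lambda(L)/2}$. Now apply (1).

A sample without replacement can simulate one with replacement. Draw the pattern of equalities among $m$ uniform draws from $n$ items. Then assign distinct, uniformly chosen members of the available sample to the classes of this pattern. The law of the resulting count depends on the available sample only through $S$, so the upper bound transfers.

**Part (b).** We may assume $E_L(M)>0$. Linear programming duality gives a signed measure $\Delta$ on $\{0,\dots,n\}$ that annihilates polynomials of degree at most $L$ and satisfies
$$\|\Delta\|_1=1,\qquad\langle M,\Delta\rangle=E_L(M).$$
In particular, $2\Delta_+$ and $2\Delta_-$ are probability distributions.

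Let $b_s(u)$ be the polynomial of degree at most $m$ that gives $\Pr[S=s\mid R=nu]$. With replacement, it is $\binom msu^s(1-u)^{m-s}$, so $\sum_s|b_s(u)|=\cosh^m\sigma(u)$. Without replacement, it is $\binom ms(nu)_s(n-nu)_{m-s}/(n)_m$ in falling factorials, so
$$\sum_s|b_s(u)|\le\Big(\frac{n\cosh\sigma(u)+2m}{n-m}\Big)^m\le e^{4m^2/n}\cosh^m\sigma(u).$$
In both cases, (F2) and (3) bound the $j$th Chebyshev coefficient of $b_s$ by $2e^{(\vartheta-\Lambda(j))/2}$. Only the terms with $j>L$ survive integration against $\Delta$. Hence
$$|(\Delta P)_s|\le2m\,e^{(\vartheta-\Lambda(L))/2}.$$

Let $\mu$ be uniform on $\{0,\dots,n\}$. Without replacement, $(\mu P)_s=1/(m+1)$. With replacement, $b_s$ is unimodal on $[0,1]$, is at most 1, and has integral $1/(m+1)$. Comparing its sum with its integral gives
$$(\mu P)_s\ge\frac n{n+1}\Big(\frac1{m+1}-\frac1n\Big)\ge\frac1{8m}.$$

Set $\pi^\pm=2(1-\eta)\Delta_\pm+\eta\mu$. Then
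$$\chi^2(\pi^+P\|\pi^-P)\le\frac{32m}\eta\sum_s(\Delta P)_s^2\le\frac{256m^4}\eta e^{\vartheta-\Lambda(L)}.$$
The hypothesis on $N$ gives $\tau\le\eta$ in (2). Thus $\mathrm{Err}\ge(1-\eta)^2E_L(M)\ge E_L(M)-\eta$.

**Part (c).** For $L=m$ we have $\Delta P=0$. Apply (2) to $\pi^\pm=2\Delta_\pm$. This part needs no upper bound on $m/n$. ∎

### A.2 Proof of Corollary 4

Paturi [1992] and de Wolf [2008] show that
$$\deg_\varepsilon(\text{Recall@}k)=\Theta\big(\sqrt{n(k+\ln(1/\varepsilon))}\big)$$
for $k\le n/2$ and $2^{-n}\le\varepsilon\le1/3$. Apply Theorem 2(c), and Corollary 3 with $\eta=\varepsilon/2$. When $m\le cn/\ln n$, the term $O(\ln(m/\varepsilon))$ is a small multiple of $nk_\varepsilon/m$.

For NDCG and RR, it suffices to show that the approximate degree is $\Theta(\sqrt n)$ at every fixed accuracy in $(0,0.15]$. Both metrics are uniform limits of nonnegative combinations of Recall metrics with total weight at most 1. This gives the upper bound.

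Both also satisfy $M(0)-M(1)>0.36$. An approximating polynomial is therefore bounded on $\{0,\dots,n\}$ and has derivative of magnitude at least $0.06$ somewhere in $[0,1]$. Such a polynomial has degree $\Omega(\sqrt n)$ [Nisan and Szegedy, 1994]. ∎

## B Two Lemmas for Independent Sampling

Write $G_\Delta(z)=\sum_r\Delta_rz^r$. The map $\zeta(z)=(1+z)/(1-z)$ sends the unit disc to the right half-plane, and
$$G_{\Delta P}(w)=G_\Delta(1-q+qw),\qquad\zeta(1-q+qw)=a+\zeta(w)/q.\tag{4}$$
Thus the disc with diameter $[1-2q,1]$ corresponds to $\operatorname{Re}\zeta\ge a$. The next two lemmas adapt the arguments of Polyanskiy et al. [2017].

**Lemma 9.** *For every $V>0$,*
$$\mathrm{Err}(M,N)\le\sup_{\|\Delta\|_1\le1}\big(\langle M,\Delta\rangle-V\|\Delta P\|_1\big)+V/\sqrt N.$$
*Moreover, if $\|\Delta\|_1\le1$ and $|z|<1$, then $|G_\Delta(z)|\le\|\Delta P\|_1^{\min\{1,\operatorname{Re}\zeta(z)/a\}}$.*

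*Proof.* We have $\|M-Pg\|_\infty=\sup_{\|\Delta\|_1\le1}(\langle M,\Delta\rangle-\langle g,\Delta P\rangle)$. Minimize over the weak-* compact ball $\|g\|_\infty\le V$, exchange the two optimizations by Sion's theorem, and use (1).

As a function of $\zeta$, $G_\Delta$ is bounded by 1 on $\operatorname{Re}\zeta\ge0$. By (4), it is bounded by $\|\Delta P\|_1$ on $\operatorname{Re}\zeta\ge a$. The three-lines theorem gives the second claim. ∎

**Lemma 10.** *Let $q\le1/2$, $\beta>0$, $0<\gamma\le\min\{q,q^2/\beta\}$ and $\alpha=1-\gamma$. Suppose $F(z)=\sum_rf_rz^r$ has real coefficients and satisfies $|F(z)|\le Ae^{-\beta\operatorname{Re}\zeta(z)}$ for $|z|<1$. Set $\Delta_r=\alpha^rf_r$, and assume*
$$\|\Delta\|_1\le1,\qquad Ae^{-a\beta}\le\tfrac1{12}\sqrt{\gamma/(qN)}.\tag{5}$$
*Let $\mu_r=\gamma(1+\gamma)^{-r-1}$. Then there are distributions $\pi^\pm\le|\Delta|+\mu$ with*
$$\chi^2(\pi^+P\|\pi^-P)\le\frac1{2N},\qquad|\langle M,\pi^+-\pi^-\rangle|\ge|\langle M,\Delta\rangle|-N^{-1/2}.$$
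*Consequently, $\mathrm{Err}(M,N)\ge\frac14(|\langle M,\Delta\rangle|-N^{-1/2})$.*

*Proof.* The total mass of $\Delta$ is $\kappa=F(\alpha)$. Since $\zeta(\alpha)\ge a$, we have $|\kappa|\le1/(12\sqrt N)$. Define
$$\pi^\pm=\Delta_\pm+(1-\|\Delta_\pm\|_1)\mu.$$
Then $\pi^\pm\ge\mu/4$ and $\pi^+-\pi^-=\Delta-\kappa\mu$, which gives the separation.

Put $\rho=1+\gamma/q$. For $|w|\le\rho$, the point $\alpha(1-q+qw)$ lies in the open unit disc. It also lies in the disc with diameter $[1-2(q+\gamma),1]$, where
$$\operatorname{Re}\zeta\ge\frac1{q+\gamma}-1\ge a-\frac\gamma{q^2}\ge a-\frac1\beta.$$
Parseval's identity on $|w|=\rho$ therefore gives $\sum_s(\Delta P)_s^2\rho^{2s}\le e^2A^2e^{-2a\beta}$.

By (4), $(\mu P)_s=\frac\gamma{q+\gamma}\rho^{-s}\ge\frac\gamma{2q}\rho^{-2s}$. Hence
$$\chi^2(\pi^+P\|\pi^-P)\le4\Big(\sum_s\frac{(\Delta P)_s^2}{(\mu P)_s}-\kappa^2\Big)\le\frac{8e^2q}\gamma A^2e^{-2a\beta}\le\frac1{2N}.$$
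The last claim follows from (2). ∎

## C Proof of Theorem 5

All constants in this section depend only on $\eta$.

**Upper bound.** Apply Lemma 9 with $V=e^{(2+\eta)ak}$, so that $V/\sqrt N\le e^{-\eta k}$. Only measures with $\|\Delta P\|_1\le1/V$ can contribute a positive value to the supremum.

On $|z|=e^{-2s}$ we have $\operatorname{Re}\zeta(z)\ge\tanh s$, and $\tanh s\le1\le a$. For these measures, Cauchy's estimate gives
$$\sum_{r<k}|\Delta_r|\le k\exp\big(2ks-(2+\eta)k\tanh s\big).$$
Choose $s>0$ small enough that $(2+\eta)\tanh s>2s$.

**Lower bound.** Since $\mathrm{Err}$ is nonincreasing in $N$, we may take $N=\lfloor e^{4(1-\eta)ak}\rfloor$. Set $\beta=(2-\eta)k$. We construct a function $F$ for Lemma 10 whose coefficients are concentrated near $k$.

Fix a smooth, even, nonnegative, nonzero, $2\pi$-periodic function $\psi$, supported where
$$\sin^2(\theta/2)\ge\frac{2-\eta}{2-\eta/2}.$$
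Define
$$W(z)=(1-z)^2e^{-\beta\zeta(z)},\qquad u(\theta)=e^{ik\theta}\psi(\theta)/W(e^{i\theta}).$$
On the unit disc, $|W|\le4$ and $|W'|\le4+2\beta$.

Since $\zeta(e^{i\theta})=i\cot(\theta/2)$, the Fourier coefficient $\hat u(-j)$, for $j\ge1$, is an integral with a fixed smooth amplitude and phase $(k+j)\theta+\beta\cot(\theta/2)$. On the support of $\psi$, the derivative of this phase is
$$k+j-\frac\beta{2\sin^2(\theta/2)}\ge j+\eta k/4.$$
Its higher derivatives are $O(k)$. Five integrations by parts give $\hat u(-j)=O((k+j)^{-5})$. The negative-frequency part $u_-$ of $u$ therefore has $C^1$ norm $O(k^{-3})$.

Let $Q(z)=\sum_{j\ge0}\hat u(j)z^j$ and $F=WQ$. The coefficients of $F$ are real because $u(-\theta)=\overline{u(\theta)}$. Also $\|Q\|_\infty\le\|u\|_\infty+o(1)=O(1)$, and $|F|\le4\|Q\|_\infty e^{-\beta\operatorname{Re}\zeta}$.

On the circle, $F=e^{ik\theta}\psi-Wu_-$. The last term has supremum and Lipschitz constant $O(k^{-2})$. By Cauchy–Schwarz and Parseval, its Fourier coefficients have $\ell_1$ norm $O(k^{-2})$. Thus
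$$\sum_{r\ge0}|f_r-\hat\psi(r-k)|=O(k^{-2}).\tag{6}$$
After scaling $\psi$ by a constant, we may assume $A\le1$ and $\sum_r|f_r|\le1$ for all large $k$.

Take $\gamma=q^2/k^2$. Condition (5) holds for large $k$, uniformly in $q$, because
$$e^{-a\beta}\sqrt{qN/\gamma}\le k\sqrt{2a}\,e^{-\eta ak}.$$
For all three metrics, $M(k-1)\ge1/k$. The ratio $M(k-j)/M(k-1)$ is at most $j$ and tends to 1 for fixed $j$. Also $\alpha^k\to1$ uniformly in $q$. By (6) and dominated convergence,
$$\frac{\langle M,\Delta\rangle}{M(k-1)}\longrightarrow\sum_{j\ge1}\hat\psi(-j)=\frac{\psi(0)-\hat\psi(0)}2=-\frac{\hat\psi(0)}2\ne0.$$
Since $N^{-1/2}=o(1/k)$, Lemma 10 completes the proof. ∎

## D Proof of Theorem 6

Here $q<1/2$ is fixed, so $a>1$.

### D.1 An Oscillatory Integral

**Lemma 11.** *Let $c>0$ and let $h$ be a Schwartz function with $h(0)=h'(0)=0$. For all $\beta\ge1$ and integers $r\ge0$,*
$$\Big|\int_{\mathbb R}h(y)e^{i\beta y}\Big(\frac{iy-c}{iy+c}\Big)^rdy\Big|\le\frac C{\sqrt\beta}\min\Big\{1,\frac{1+r}\beta\Big\}.$$
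*The constant depends only on $c$ and finitely many Schwartz seminorms of $h$.*

*Proof.* Up to sign, the integral is $\int he^{i\phi}$, where $\phi(y)=\beta y-2r\arctan(y/c)$. With $p(y)=2rc/(c^2+y^2)$, we have
$$\phi'=\beta-p,\qquad\phi''=\frac{2yp}{c^2+y^2}.$$

We use van der Corput's lemma [Stein, 1993, Chapter VIII]. Suppose $|\phi^{(j)}|\ge\lambda$ on an interval $J$, where either $j=2$, or $j=1$ and $\phi'$ is monotone. Then
$$\Big|\int_Jhe^{i\phi}\Big|\le C\lambda^{-1/j}\Big(\sup_J|h|+\int_J|h'|\Big).$$

First assume only that $h(0)=0$. On a dyadic interval $[Y,2Y]$, the last factor is $O(\min\{Y,Y^{-2}\})$. Since $p$ is monotone, this interval splits into at most two pieces:

- Where $p\le\beta/2$, the derivative $\phi'$ is monotone and at least $\beta/2$.
- Where $p\ge\beta/2$, we have $\phi''\ge\beta Y/(c^2+4Y^2)$.

The interval therefore contributes at most
$$C\beta^{-1/2}(Y^{-1/2}+Y^{1/2})\min\{Y,Y^{-2}\}.$$
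This is summable over $Y=2^j$, $j\in\mathbb Z$. Negative $y$ is treated in the same way, giving the bound $C\beta^{-1/2}$.

Finally, integration by parts gives $\int he^{i\phi}=\frac i\beta\int(h'-iph)e^{i\phi}$. Both $h'$ and $h/(c^2+y^2)$ vanish at zero. Applying the first bound to each gives $C(1+r)\beta^{-3/2}$. ∎

### D.2 The Correction

Fix $z_1>0$ so small that $\zeta$ maps the disc $|z|\le z_1$ into the open strip $0<\operatorname{Re}\zeta<a$. This is possible because $\zeta(0)=1<a$.

**Lemma 12.** *For $\beta\ge1$ and $|z|\le z_1$, there is a complex-valued correction $g_z$, with each value $g_z(s)$ continuous in $z$, such that*
$$|g_z(s)|\le\frac{Ce^{\beta(a-\operatorname{Re}\zeta(z))}}{\sqrt\beta}\min\Big\{1,\frac{1+s}\beta\Big\},$$
$$|(Pg_z)(r)-z^r|\le\frac{Ce^{-\beta\operatorname{Re}\zeta(z)}}{\sqrt\beta}\min\Big\{1,\frac{1+r}\beta\Big\}.$$

*Proof.* Put $\xi_0=\zeta(z)$ and
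$$K(\xi)=\frac{\xi^2(\xi-a)^2}{\xi_0^2(\xi_0-a)^2}\cdot\frac{e^{(\xi-\xi_0)^2}}{\xi-\xi_0}.$$
This function has a single pole, with residue 1, and Gaussian decay along the strip. For $x\in\{0,a\}$, define
$$I_x(r)=\frac1{2\pi}\int_{\mathbb R}K(x+iy)\,e^{\beta(x+iy-\xi_0)}\Big(\frac{x+iy-1}{x+iy+1}\Big)^rdy.$$
The residue theorem gives $z^r=I_a(r)-I_0(r)$.

Let $w(y)=(iy-1/q)/(iy+1/q)$, and set
$$g_z(s)=\frac1{2\pi}\int_{\mathbb R}K(a+iy)\,e^{\beta(a+iy-\xi_0)}\,w(y)^s\,dy.$$
By (4), $1-q+qw(y)=(a+iy-1)/(a+iy+1)$. Thus $Pg_z=I_a$, and the bias is $I_0$.

The amplitudes $K(iy)$ and $K(a+iy)$ have double zeros at $y=0$. Their Schwartz seminorms are bounded uniformly in $|z|\le z_1$. Apply Lemma 11 with $c=1$ to $I_0$ and with $c=1/q$ to $g_z$. ∎

### D.3 Upper Bounds

Set $\beta=(\ln N)/(2a)$, so that $e^{a\beta}=\sqrt N$. We take real parts of all corrections.

**Case 1 (cutoff $k$).** We have
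$$\mathbb 1[r=j]=\frac1{2\pi i}\oint_{|z|=1/\beta}z^rz^{-j-1}dz.$$
On this circle, $\operatorname{Re}\zeta(z)\ge1-2/\beta$. Replace $z^r$ by $g_z(s)$, multiply by $M(j)$, and sum over $j<k$. By Lemma 12, both terms of (1) are $O(e^{-\beta}\beta^{k-3/2})$.

**Case 2 (NDCG and RR).** Both metrics have the form $M(r)=\int_0^1z^rv(z)\,dz$, where $v$ is a probability density with a positive finite limit at zero. For RR, $v=1$. For NDCG, write $1/\ln(r+2)=\int_0^\infty(r+2)^{-t}dt$ and put $x=\ln(1/z)$. Then
$$\frac{v(z)}{\ln2}=e^{-x}\int_0^\infty\frac{x^{t-1}}{\Gamma(t)}dt=\int_0^1\Big(\frac{e^{-x}x^{t-1}}{\Gamma(t)}+\Pr[\mathrm{Gamma}(t,1)\le x]\Big)dt.$$
The second equality splits the integral into unit intervals and uses the series for the incomplete gamma function. The right side tends to 1 as $z\to0$.

Shrink $z_1$ so that $v$ is bounded on $(0,z_1]$, and split $M=M_1+M_2$ at $z=z_1$. For $M_1$, use the correction $\int_0^{z_1}g_zv(z)\,dz$. Since $\zeta(z)\ge1+2z$, its error is
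$$O\Big(\beta^{-1/2}\int_0^{z_1}e^{-\beta(1+2z)}dz\Big)=O(e^{-\beta}\beta^{-3/2}).$$

For $M_2$, let $\omega=\zeta(z_1)/a\in(1/a,1)$. Lemma 9 gives $|\langle M_2,\Delta\rangle|\le\|\Delta P\|_1^\omega$ whenever $\|\Delta\|_1\le1$. Taking $V=N^{(1-\omega)/2}$ in that lemma gives error at most $2N^{-\omega/2}$, which is of smaller order. Add the two estimators.

### D.4 Lower Bounds

Apply Lemma 10 with
$$\beta=\frac{\ln N}{2a}+3,\qquad\gamma=\frac{q^2}\beta,\qquad F=\sqrt\gamma\,e^{-\beta\zeta},\qquad A=\sqrt\gamma.$$
Parseval's identity gives $\sum_rf_r^2\le\gamma$. By Cauchy–Schwarz, $\|\Delta\|_1\le\sqrt{\gamma/(1-\alpha^2)}\le1$. The other condition in (5) follows from $e^{-3}<1/12$.

The $j$th coefficient of $e^{-\beta\zeta(z)}=e^{-\beta}e^{-2\beta z/(1-z)}$ is $e^{-\beta}$ times a polynomial in $\beta$ with leading term $(-2\beta)^j/j!$. For a metric with cutoff $k$, it follows that
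$$|\langle M,\Delta\rangle|\asymp e^{-\beta}\beta^{k-3/2}.$$
For NDCG and RR, restricting the integral to $z\le1/\beta$ gives
$$\langle M,\Delta\rangle=\sqrt\gamma\int_0^1e^{-\beta\zeta(\alpha z)}v(z)\,dz\ge c\,e^{-\beta}\beta^{-3/2}.$$
Both quantities dominate $N^{-1/2}$ because $a>1$. This proves the lower bounds.

Finally, $\pi^\pm(R>B)\le\alpha^B/\gamma+(1+\gamma)^{-B}$, which is at most $N^{-2}$ for $B=C\ln^2N$. Moving this mass to zero changes $\tau$ by at most $2/N$ and the separation by at most $2N^{-2}$. The bounds therefore persist under the stated restriction on $R$. ∎

## E Proofs from Section 5

### E.1 Proof of Corollary 7

We may assume that the prescribed string is all zeros. Let $R$ be the Hamming weight and $S$ the number of revealed ones. The target is then Recall@1, so Theorem 6 gives error $O(N^{-1/(2a)}(\ln N)^{-1/2})$ in every dimension.

For the converse, draw $R$ from one of the finitely supported distributions of Appendix D.4, and then draw a uniform string of weight $R$. The numbers of revealed ones and revealed zeros form a sufficient statistic. Given $R$, they are independent, and the second has law $\mathrm{Bin}(d-R,q)$.

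For bounded $R$, the total variation distance between this law and $\mathrm{Bin}(d,q)$ tends to zero as $d\to\infty$. Hence, for each $N$, the same two-point bound holds in sufficiently large dimension. Solving $N^{-1/(2a)}(\ln N)^{-1/2}\asymp\delta$ gives the claim. ∎

### E.2 Proof of Theorem 8

**Upper bound.** Let $g=\operatorname{Re}g_0$ be the correction from Lemma 12, and use the estimator $1-\frac1n\sum_jg(S_j)$. Since $\sum_j(1+\theta_j)\le2n$, its bias is $O(e^{-\beta}\beta^{-3/2})$.

The inequality $\min\{1,x\}^2\le x$ gives $g(s)^2\le Ce^{2(a-1)\beta}(1+s)/\beta^2$. The standard deviation is therefore $O(e^{(a-1)\beta}/(\beta\sqrt n))$. Choosing $e^{2a\beta}=n/\ln n$ makes both terms of the claimed order.

**Lower bound.** Take the untruncated distributions $\pi^\pm$ of Appendix D.4, with $k=1$ and $N=\lfloor n/\ln n\rfloor$. Their means are at most
$$\sqrt\gamma\Big(\sum_rr^2\alpha^{2r}\Big)^{1/2}+\frac1\gamma\le C_1\ln n$$
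for some $C_1\ge1$. Set $\lambda=1/(100C_1\ln n)$, and draw the $\theta_j$ independently from $(1-\lambda)\delta_0+\lambda\pi^\pm$.

By convexity, the KL divergence between the two laws of $(S_1,\dots,S_n)$ is at most $n\lambda/(2N)\le1/2$. Their total variation distance is thus at most $1/2$. The expected values of the target differ by
$$\epsilon_n\ge c\,\lambda N^{-1/(2a)}(\ln N)^{-1/2}\asymp n^{-1/(2a)}(\ln n)^{1/(2a)-3/2}.$$

Under either prior, Markov's inequality gives $\sum_j\theta_j\le n$ with probability at least $0.99$. By Chebyshev's inequality, the target is within $5/\sqrt n=o(\epsilon_n)$ of its mean with probability at least $0.99$.

Suppose an estimator had expected error at most $\epsilon_n/40$ on every admissible urn. It would then have error at most $\epsilon_n/4$ with probability at least $0.9$. Thresholding it would distinguish the two priors with error probabilities summing to at most $0.24$, contradicting the bound of $1/2$ on total variation. ∎
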